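# The Price of Convexity in Adaptive Tangent Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

LeJeune and Alemohammad model feature learning by letting regularized linear transformations act on the tangent features of each weight matrix. We study how much this can gain for a weight tensor of order $k\ge3$ and side $d$. For every rotationally invariant regularizer with a convex effective penalty, and for all data, the spectral norm of the solution is at most $\sqrt{d+2}$ times the Euclidean norm of the fixed-feature solution. Convex adaptivity therefore needs order $d^{k-1}$ samples to learn a rank-one target, and this is tight. We then add one constraint, on the total energy of the features, to one of these convex choices. With Gaussian features and noisy labels, **every first-order stationary point** of the resulting problem learns every target of bounded multilinear rank, to any fixed accuracy, from $O(d^{k/2})$ samples. This is the conjectured limit for polynomial-time methods, and projected gradient descent attains it from any initialization.

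## 1 Introduction

A neural network that stays close to its initialization behaves like a linear model in its tangent features [2, 3]. Such a model cannot discover that its target has low rank. With isotropic features, it needs about as many samples as it has parameters.

LeJeune and Alemohammad [1] enlarge this model by optimizing a transformation of the features together with the coefficients. For a weight matrix, one transformation acts on each side, and the joint problem reduces to interpolation under an *effective penalty* on singular values. The nuclear norm arises from a construction of this kind. It is convex, and it lowers the cost of learning a rank-one $d\times d$ matrix from order $d^2$ samples to the optimal order $d$.

They also suggest that their results extend to tensors of higher order. There the possible gain is much larger, since a rank-one tensor has about $kd$ degrees of freedom among its $d^k$ entries. This raises two questions.

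*How much of this gain can a convex effective penalty deliver? Can a nonconvex one deliver more and still be easy to optimize?*

We prove the following.

- Convex adaptivity saves at most a factor of order $d$ in samples, whatever the order of the tensor. The regularizer may couple the modes, be nonsmooth, and be chosen after seeing the data. The bound comes from a deterministic inequality with an asymptotically sharp constant (Theorem 1).
- Adding an energy budget to one convex choice lowers the sample size from order $d^{k-1}$ to $O(d^{k/2})$, with no logarithmic factors (Theorem 4).
- Although the budgeted problem is nonconvex, none of its stationary points, including saddle points, predicts poorly.

These results concern the adaptive feature model and not trained networks. The lower bound is unconditional. We do not prove that the exponent $k/2$ is optimal among efficient methods; the evidence for that is the low-degree bound of Luo and Zhang [6].

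**Related work.** The closest lower bound is due to Mu, Huang, Wright and Goldfarb [4], building on Oymak et al. [5]. They show that sums of nuclear norms of the flattenings need order $d^{k-1}$ Gaussian measurements for exact recovery. Their argument uses the explicit form of a sum of norms. Ours needs no formula for the penalty and also excludes approximate recovery. Convexity alone is not the obstacle, since the square norm of [4] succeeds with $O(d^{\lceil k/2\rceil})$ measurements.

The sample size $d^{k/2}$ is known to be attainable after a spectral initialization [6]. Frandsen and Ge [7] exclude spurious local minima for Tucker decomposition of a fully observed tensor, though high-order saddles remain. In tensor PCA, the likelihood has exponentially many critical points [8], and its standard local dynamics face a threshold corresponding to $d^{k-1}$ [9]. Smoothing [10, 11] and overparameterization [12, 13] improve on this threshold along particular trajectories. For example, [12] learns a symmetric rank-one spike from $\widetilde O(d^{\lceil k/2\rceil})$ fresh samples, starting at the identity. We know of no earlier guarantee for tensor regression that covers all stationary points at sample size $d^{k/2}$.

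Two ideas in our example have precedents. Its gradient at the identity is essentially the unfolding statistic of Montanari and Richard [14]. Its stationarity equation resembles the update of linear recursive feature machines [15], with a multiple of the identity subtracted.

Complete proofs are in Appendix A.

## 2 An adaptive feature framework for tensors

**Notation.** Let $H=(\mathbb R^d)^{\otimes k}$. We write $\|\cdot\|$ for Euclidean norms, $\|\cdot\|_{\rm op}$ for operator norms, and $\sigma_i,\lambda_i$ for singular values and eigenvalues in decreasing order. The mode-$j$ flattening of $B\in H$ is $B_{(j)}\in\mathbb R^{d\times d^{k-1}}$. A tensor has *multilinear rank at most $r$* if all its flattenings have rank at most $r$.

An *atom* is a tensor product of $k$ unit vectors. The spectral norm $\|B\|_{\rm sp}$ is the maximum of $\langle B,\xi\rangle$ over atoms $\xi$. Its dual is the nuclear norm $\|B\|_*$. Expanding in an orthonormal product basis gives
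$$
\|B\|_*\le r^{k/2}\|B\|\quad\text{if $B$ has multilinear rank at most $r$.}\tag{1}
$$

### 2.1 Interpolation with one transformation per mode

Let $G_1,\dots,G_N\in H$ be the tangent features of the training inputs. Let $y_i$ be the labels minus the initial predictions. The tensor version of the problem in [1] is
$$
\min_{M_j\in\mathbb R^{d\times d},\ W\in H}\ \Omega(M)+\|W\|^2
\quad\text{s.t.}\quad
\langle G_i,(M_1\otimes\dots\otimes M_k)W\rangle=y_i\ \ \forall i,\tag{2}
$$
where $M=(M_1,\dots,M_k)$. The predictor $\widehat B=(\bigotimes_jM_j)W$ at a solution minimizes, among interpolants, the **effective penalty**
$$
\widetilde\Omega(B)=\min\Big\{\Omega(M)+\|W\|^2:\ \big(\textstyle\bigotimes_jM_j\big)W=B\Big\}.\tag{3}
$$

We call $\Omega$ **admissible** if it takes values in $[0,\infty]$, is finite at $(I,\dots,I)$, depends only on the singular values of the $M_j$, and makes the minimum in (3) attained for every $B$. Attainment holds, for instance, when $\Omega$ is lower semicontinuous with bounded sublevel sets. We do not require the additive form $\sum_{j,i}\omega_j(\sigma_i(M_j))$ used in [1].

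Fixing $M_j=I$ gives the **fixed-feature solution** $B_0$, the interpolant of least Euclidean norm.

### 2.2 Isotropic features and low rank targets

We count samples in the following setting.

**Model 1.** The data have these properties.

1. The entries of $G_1,\dots,G_N$ and the noise variables $\nu_1,\dots,\nu_N$ are independent standard Gaussians.
2. The labels are $y_i=\langle G_i,B^\star\rangle+\tau\nu_i$, with $0\le\tau\le1$.
3. The target has $\|B^\star\|\le1$ and multilinear rank at most $r$.

The excess prediction risk of $B$ is then $\|B-B^\star\|^2$.

## 3 Limits of adaptive feature learning

### 3.1 Convex feature learning

Our first result makes no distributional assumption. It needs only quasi-convexity, meaning that the sublevel sets of $\widetilde\Omega$ are convex.

**Theorem 1.** *Let $k\ge3$ and $d\ge4$. Let $\Omega$ be admissible, with $\widetilde\Omega$ quasi-convex. For any features and any labels that can be interpolated, every solution of (2) satisfies*
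$$
\|\widehat B\|_{\rm sp}\le\sqrt{d+2}\,\|B_0\|.
$$

*Proof sketch.* Average the $k$-th tensor powers of the vertices of a regular simplex. The resulting tensor has norm about $d^{-1/2}$, and by quasi-convexity it costs no more than one atom. Quasi-convexity and uniqueness of its decomposition force its optimal transformations to be isotropic. Those transformations then represent *every* tensor of smaller norm at lower cost. ∎

The theorem limits how strongly any single atom can appear in the solution. This gives a sample lower bound.

**Corollary 2.** *Let $k\ge3$ and $d\ge4$. In Model 1, let $B^\star$ be an atom and $N\le d^k/2-1$. For $p\in(0,1)$, with probability at least $1-p$, every solution for every regularizer covered by Theorem 1 satisfies*
$$
\|\widehat B-B^\star\|\ge1-\sqrt{\frac{3(d+2)N}{p\,d^k}}.
$$

Thus, when $N=o(d^{k-1})$, no convex choice is asymptotically better than predicting zero, even without noise.

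Both results are tight. The constant $\sqrt{d+2}$ cannot be reduced below $\sqrt d$, and a convex choice that adapts only one mode succeeds with $O(d^{k-1})$ noiseless samples (Appendix A.1). Under convexity, adapting the other $k-1$ modes is therefore worth at most a constant factor on this task.

### 3.2 Feature learning on a budget

Our example starts from an additive regularizer:
$$
\Omega_\lambda(M)=\sum_{j=1}^k\sum_{i=1}^d\omega(\sigma_i(M_j)),\qquad
\omega(s)=\begin{cases}\lambda(s^{2k}-1),&s\ge1,\\ \infty,&s<1.\end{cases}
$$

**Proposition 3.** *For every $\lambda>0$, the regularizer $\Omega_\lambda$ is admissible and its effective penalty is convex.*

No tuning of $\lambda$ can therefore overcome Corollary 2. The proof of Theorem 1 identifies the cause: inflating all features at once is too cheap. We forbid it.

**Model 2.** For constants $\varepsilon,h>0$, the regularizer has these properties.

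1. It is infinite unless $\|M_j\|_F^2\le(1+a)d$ for all $j$, where $a=hN^{-1/k}$.
2. Within this budget it equals $\Omega_\lambda$, with $\lambda=\varepsilon^2N^2/(kd^{2k})$.

This regularizer is admissible and is minimized at the identity. To describe its landscape, put
$$
X_j=\frac{M_jM_j^\top}{d},\qquad X=\bigotimes_jX_j,\qquad K_{ii'}=\langle G_i,XG_{i'}\rangle.
$$
Thus $d^kK$ is the adapted kernel matrix. After eliminating $W$, problem (2) is, up to a positive factor and an additive constant, the minimization of
$$
J=\frac{y^\top K^{-1}y}{N^2}+\frac{\varepsilon^2}{k}\sum_j\operatorname{tr}X_j^k
$$
over the convex set $\mathcal X=\{(X_j)_j: X_j\succeq I/d,\ \operatorname{tr}X_j\le1+a\}$. Each point of $\mathcal X$ gives the interpolant $\widehat B=X\sum_i[K^{-1}y]_iG_i$.

We call a point **stationary** if there are symmetric matrices $E_j$ with $\|E_j\|_{\rm op}\le d^{-k}$ such that
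$$
\sum_j\langle\nabla_jJ-E_j,\ X_j'-X_j\rangle\ge0\quad\text{for all }(X_j')_j\in\mathcal X.
$$
Taking $E_j=0$ includes all local minima and saddle points. The tolerance lets an algorithm reach such a point in finite time.

**Theorem 4.** *Fix $k\ge3$, $r\ge1$ and $\delta\in(0,1)$. There are constants $\varepsilon,h,C_\star$, depending only on $k,r,\delta$, with the following property. Suppose*
$$
C_\star d^{k/2}\le N\le d^k/C_\star.
$$
*Under Models 1 and 2, with probability at least $1-e^{-d}$, the following hold simultaneously for all $B^\star$ and $\tau$.*

1. *Every stationary point satisfies $\|\widehat B-B^\star\|^2\le\delta$.*
2. *At every stationary point, the component of $B^\star$ in the eigenspaces of $X$ with eigenvalue at most $1/N$ has squared norm at most $5\delta$.*
3. *From any point of $\mathcal X$, projected gradient descent on $J$ with a suitable fixed step reaches a stationary point within $d^{O(k)}$ iterations.*

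*Proof sketch.* Let $R$ be the part of the target not yet fitted. The negative mode-1 gradient of the data term contains the signal $R_{(1)}(X_2\otimes\dots\otimes X_k)R_{(1)}^\top$ and a large multiple of the identity. The multiplier of the budget is essentially no larger than that multiple. Stationarity then bounds the signal by a constant times $\varepsilon^2X_1^{k-1}$, and likewise in each mode. Both sides have degree $k-1$ in the $X_j$. So if $R$ had a large rank-one component, the bound would fail in the mode where that component is least amplified. ∎

The theorem assumes no lower bound on the nonzero singular values of the target, and it uses no sample splitting.

Part 2 describes the learned features. Initially every eigenvalue of $X$ equals $d^{-k}$. At a stationary point, all but $5\delta$ of the target's energy lies in directions amplified by more than $d^k/N$. Meanwhile the total energy of the features has grown by a factor of at most $(1+a)^k$, which tends to one.

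## 4 Discussion

**Why matrices are special.** Bounded-rank recovery is possible in principle from order $d$ samples [4]. Convex adaptivity needs $d^{k-1}$, and our example needs at most order $d^{k/2}$. The three exponents agree at $k=2$, so the matrix theory of [1] cannot reveal a conflict between convexity and sample efficiency.

**Benign overfitting.** Every predictor in Theorem 4 fits the noisy labels exactly. The amplified directions carry the signal and the remaining ones absorb the noise. This is the division of labor anticipated in [1], and here it holds at every stationary point.

**Open questions.** Theorem 4 gives any fixed accuracy but not an optimal dependence on $\delta$ or $r$. Its budget is rotationally invariant but not additive over singular values, and we do not know whether a purely additive regularizer has the same guarantee. It also remains to treat unequal side lengths, and to extend Theorem 4 to the tangent features of actual networks.

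## A Technical details

### A.1 Single-mode example

Let $\Omega(M)=\|M_1\|_F^2$ if $M_2,\dots,M_k$ are orthogonal, and $\infty$ otherwise. Then $\widetilde\Omega(B)$ is twice the matrix nuclear norm of $B_{(1)}$ [16]. Minimizing this norm recovers a rank-one $d\times d^{k-1}$ matrix from $O(d+d^{k-1})$ noiseless Gaussian measurements with high probability [17]. So the exponent in Corollary 2 is tight.

Next take the single feature $G_1=\sum_{i=1}^de_i^{\otimes k}$ with label $1$. Its flattening has operator norm one, so every interpolant has $\widetilde\Omega\ge2$. Hence $e_1^{\otimes k}$ is a solution. It has spectral norm $1$, while $\|B_0\|=d^{-1/2}$. So the constant in Theorem 1 must be at least $\sqrt d$.

### A.2 Results on effective penalties

#### A.2.1 Proof of Proposition 3

The regularizer is lower semicontinuous with bounded sublevel sets, so it is admissible. Put $C_j=(M_jM_j^\top)^k$. Then
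$$
\widetilde\Omega_\lambda(B)=\min_{C_j\succeq I}\Big\{\lambda\sum_j\operatorname{tr}(C_j-I)+\max_{Z\in H}\Big[2\langle Z,B\rangle-\big\langle Z,\big(\textstyle\bigotimes_jC_j^{1/k}\big)Z\big\rangle\Big]\Big\}.
$$
Ando's concavity theorem [18] states that $(C_j)_j\mapsto\bigotimes_jC_j^{p_j}$ is jointly concave in the positive semidefinite order when $p_j\ge0$ and $\sum_jp_j\le1$. The expression in braces is therefore jointly convex in $B$ and $(C_j)_j$. Partial minimization preserves convexity. ∎

#### A.2.2 An atom costs as much as a Euclidean ball

We use Kruskal's uniqueness theorem in its $k$-way form [19]. Consider a sum of $n$ rank-one tensors in which, in each mode, any $d$ of the $n$ factors are linearly independent. If $kd\ge2n+k-1$, its decomposition into $n$ rank-one terms is unique up to order and rescaling of the factors.

**Lemma 5.** *Under the assumptions of Theorem 1, let $\xi$ be an atom and $s>0$. If $\|B\|<s/\sqrt{d+2}$, then $\widetilde\Omega(B)<\widetilde\Omega(s\xi)$.*

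*Proof.* The function $\widetilde\Omega$ is finite and invariant under $O(d)^k$. Scaling an optimal $W$ shows that it increases strictly along rays from the origin.

Let $u_1,\dots,u_{d+1}$ be the unit vertices of a regular simplex, so that $\langle u_i,u_{i'}\rangle=-1/d$ for $i\ne i'$. Up to scale, their only linear relation is $\sum_iu_i=0$. The group $\mathfrak S$ of orthogonal maps permuting them acts irreducibly on $\mathbb R^d$. Set
$$
T=\frac{s}{d+1}\sum_iu_i^{\otimes k}.
$$
Quasi-convexity and invariance give $\widetilde\Omega(T)\le\widetilde\Omega(s\xi)$. Also,
$$
\|T\|^2=s^2\,\frac{1+d(-1/d)^k}{d+1}\ge s^2\,\frac{d-1}{d^2}\ge\frac{s^2}{d+2}.
$$

Let $M$ be optimal for $T$ in (3). The column space of each $T_{(j)}$ is nonzero and $\mathfrak S$-invariant, so it is all of $\mathbb R^d$. Hence each $M_j$ is invertible. Put $Q_j=(M_jM_j^\top)^{-1}$ and $Q=\bigotimes_jQ_j$. Then
$$
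\widetilde\Omega(B')\le\Omega(M)+\langle B',QB'\rangle\quad\text{for all }B',\text{ with equality at }T.\tag{4}
$$
For $O\in\mathfrak S$, the tensor $T$ is fixed by $O^{\otimes k}$. So (4) also holds for $Q'=\bigotimes_jQ_j'$, where $Q_j'=OQ_jO^\top$.

The set $\{B':\widetilde\Omega(B')\le\widetilde\Omega(T)\}$ is convex. By strict increase along rays, $T$ lies on its boundary, so the set has a supporting hyperplane at $T$. By (4), the set contains the two solid ellipsoids through $T$ defined by $Q$ and $Q'$. The hyperplane is tangent to both, so $Q'T$ is parallel to $QT$. Pairing with $T$ shows that they are equal:
$$
\sum_i\bigotimes_jQ_j'u_i=\sum_i\bigotimes_jQ_ju_i.
$$

Kruskal's theorem applies with $n=d+1$, because $k\ge3$ and $d\ge4$. It gives a permutation $\pi$ and scalars $c_{ij}$ with $Q_j'u_i=c_{ij}Q_ju_{\pi(i)}$. Summing over $i$ and using the unique linear relation shows that $c_{ij}=c_j$ does not depend on $i$. Thus $Q_j'=c_jQ_jO_\pi$ with $O_\pi$ orthogonal. Multiplying by the transpose gives $(Q_j')^2=c_j^2Q_j^2$. Taking positive square roots and comparing traces gives $Q_j'=Q_j$.

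Each $Q_j$ therefore commutes with $\mathfrak S$. Its eigenspaces are invariant, so it is scalar, and $Q=cI$ with $c>0$. Since $\|B\|<\|T\|$, inequality (4) yields $\widetilde\Omega(B)<\widetilde\Omega(T)\le\widetilde\Omega(s\xi)$. ∎

### A.3 Proofs of the main results

We first collect all the probability needed for Theorem 4.

Adjoin a unit vector $e_0$ orthogonal to $H$, and extend operators on $H$ by zero on $e_0$. Put $\|B+ce_0\|_*=\|B\|_*+|c|$. Let $A:H\oplus\mathbb Re_0\to\mathbb R^N$ have rows $(G_i,\nu_i)/\sqrt N$, and let $\Delta=A^\top A-I$.

A *product projector* is an operator $\Pi=\bigotimes_j\Pi_j$ in which each $\Pi_j$ is either $I$ or $v_jv_j^\top$ for a unit vector $v_j$. We write $m=\operatorname{tr}\Pi$ and $D_\Pi=A\Pi A^\top-\frac mNI$.

**Lemma 6.** *Let $N\ge d$. There is $C=C(k)$ such that, with probability at least $1-e^{-d}$, for all product projectors $\Pi$ and all $x,x'$ with $\|x\|_*,\|x'\|_*\le1$:*

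(a) $|\langle x,\Delta x'\rangle|\le C\sqrt{d/N}$;

(b) $|\langle\Delta x,\Pi\Delta x'\rangle-\frac mN\langle Ax,Ax'\rangle|\le C\sqrt{d(m+d)}/N$;

(c) $\|D_\Pi Ax-A\Pi x\|\le C\sqrt{(m+d)/N}$;

(d) $\|D_\Pi\|_{\rm op}\le C(1+\sqrt{m/N})$.

*In particular, $\|\Pi\Delta x\|^2\le C(m+d)/N$ and $\|A\Pi\|_{\rm op}^2\le C(1+m/N)$.*

*Proof.* First fix $\Pi$ and Euclidean unit vectors $x,x'$. We prove each bound with failure probability $e^{-C'd}$, for any chosen constant $C'$. We use that $|\chi_n^2-n|\le2\sqrt{nt}+2t$ with probability at least $1-2e^{-t}$.

Part (a) follows from this inequality by polarization. For (d), note that $Nu^\top D_\Pi u$ has the law of $\chi_m^2-m$ for each unit $u\in\mathbb R^N$. Take $t$ proportional to $N$ and use a $1/4$-net.

For (b) and (c), choose a unit vector $w$ in the range of $\Pi$ with $\Pi x\in\mathbb Rw$. Put $\Pi'=\Pi-ww^\top$ and $g=Ax$. Since $\Pi'x=0$, the matrix $A\Pi'$ is independent of $g$, and
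$$
\Pi\Delta x=\langle w,\Delta x\rangle w+\Pi'A^\top g.
$$
Conditionally on $g$, rotational invariance gives
$$
\|\Pi'A^\top g\|^2=\frac{\chi}{N}\|g\|^2,\qquad
A\Pi'A^\top g=\frac{\chi}{N}g+\frac{\sqrt\chi\,\|g\|}{N}g',
$$
where $\chi\sim\chi^2_{m-1}$ and $g'$ is standard Gaussian in $g^\perp$. With the required probability,
$$
|\chi-m|\le C\sqrt{d(m+d)},\quad \|g\|,\|Aw\|\le C,\quad \|g'\|\le C\sqrt N,\quad |\langle w,\Delta x\rangle|\le C\sqrt{d/N}.
$$
The first identity now gives (b) for $x'=x$, and polarization gives the general case. The second gives (c), because $D_\Pi Ax-A\Pi x=A\Pi\Delta x-\frac mNg$.

For uniformity, it suffices by linearity to let each of $x,x'$ be $e_0$ or an atom. Fix these alternatives and the positions of the identity factors in $\Pi$. With $m=\operatorname{tr}\Pi$, each expression to be bounded is linear in every factor of $x$ and $x'$, and in every $v_jv_j^\top$. Restricting one of these at most $3k$ unit vectors to a $1/4$-net loses at most a factor of two. For $v_j$ this holds because $vv^\top-v'v'^\top$ has trace norm at most $2\|v-v'\|$. A union bound over at most $9^{3kd}$ net points, and over the finitely many alternatives, completes the proof. ∎

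#### A.3.1 Proof of Theorem 1 and Corollary 2

Let $s=\|\widehat B\|_{\rm sp}=\langle\widehat B,\xi\rangle$ for an atom $\xi=\bigotimes_j\xi_j$. We may assume $s>0$. Averaging $\widehat B$ over the orthogonal maps $I$ and $2\xi_j\xi_j^\top-I$ in each mode produces $s\xi$. Quasi-convexity and optimality give
$$
\widetilde\Omega(s\xi)\le\widetilde\Omega(\widehat B)\le\widetilde\Omega(B_0).
$$
By Lemma 5, $\|B_0\|\ge s/\sqrt{d+2}$. This proves the theorem.

In the corollary, the features span a uniformly random $N$-dimensional subspace. Together with the mean of an inverse Wishart matrix, this gives
$$
\mathbb E\|B_0\|^2=\frac N{d^k}+\frac{\tau^2N}{d^k-N-1}\le\frac{3N}{d^k}.
$$
Apply Markov's inequality, Theorem 1, and $\|\widehat B-B^\star\|\ge1-\langle\widehat B,B^\star\rangle\ge1-\|\widehat B\|_{\rm sp}$. ∎

#### A.3.2 Proof of Theorem 4

Choose the constants
$$
\varepsilon=\frac{\delta}{2(2r)^{k/2}},\quad
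\ell=1+\Big(\frac{12}{\varepsilon^2}\Big)^{1/k},\quad
L=\ell^k,\quad q=\frac{L}{1+L},\quad
h=\frac{4\ell r(2/\varepsilon)^{2/(k-1)}}{1-q^{2/(k-1)}}.
$$
We argue deterministically on the event of Lemma 6. It suffices to prove the claims eventually along every sequence with $N/d^{k/2}\to\infty$ and $N/d^k\to0$, since the absence of a valid $C_\star$ would produce such a sequence of counterexamples. Constants $C$ depend only on $k,r,\delta$. All $o(\cdot)$ terms are uniform over targets, noise levels and stationary points.

Put $\vartheta=d^{1-k}$ and $\eta^2=d/N+N/d^k$. Then
$$
a\sqrt d\to0,\qquad ad\to\infty,\qquad \eta^2=o(N\vartheta),\qquad (ad)^{k-2}\eta^2\to0.\tag{5}
$$
The first three relations are immediate. The last follows from $(ad)^{k-2}\eta^2\le d^{k/2}/N+h^k/(ad)^2$, which holds once $a\le d^{-1/2}$.

Write $X_j=I/d+Y_j$, so that $Y_j\succeq0$ and $\operatorname{tr}Y_j\le a$. Diagonalizing the $Y_j$ expands a tensor product of $n$ of the $X_j$ as a nonnegative combination of product projectors. The terms with exactly $t$ identity factors have trace $d^t$ and total weight at most
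$$
C\,a^{n-t}d^{-t}.\tag{6}
$$

**Step 1: The stationarity equation.** Lemma 6(d), applied to the projector onto $H$, gives $K=NAXA^\top\succeq I/2$ throughout $\mathcal X$. Put $\bar y=y/\sqrt N=A(B^\star+\tau e_0)$. By (1) and Lemma 6(a), $\|\bar y\|^2\le3$.

Fix a stationary point. Let $\alpha=K^{-1}\bar y$, and let $Z$ be the component of $A^\top\alpha$ in $H$. Then $\widehat B=NXZ$. We write the argument for mode 1; it applies equally to every mode. Put
$$
S=\bigotimes_{j\ge2}X_j,\qquad\Gamma=Z_{(1)}SZ_{(1)}^\top.
$$
Differentiation gives $\nabla_1J=-\Gamma+\varepsilon^2X_1^{k-1}$. The description of the normal cone of $\mathcal X$ then gives
$$
\Gamma+E_1=\varepsilon^2X_1^{k-1}+\mu I-\Lambda,\tag{7}
$$
where $\mu\ge0$, $\Lambda\succeq0$, $\Lambda Y_1=0$ and $\mu(a-\operatorname{tr}Y_1)=0$.

Pair (7) with $Y_1$. We have
$$
\langle\Gamma,Y_1\rangle\le\langle Z,XZ\rangle=\frac{\bar y^\top K^{-1}\bar y}{N}\le\frac6N,
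\qquad
\langle E_1,Y_1\rangle\le\frac1d\operatorname{tr}(X_1^{k-1}Y_1).
$$
For large $d$, it follows that $\varepsilon^2\operatorname{tr}Y_1^k\le12/N$. Since $1/d\le N^{-1/k}$, we conclude in every mode that
$$
I/d\preceq X_j\preceq bI,\qquad b=\ell N^{-1/k}\le a.
$$
In particular, $NX\preceq LI$.

**Step 2: A residual of nearly bounded rank.** Let $\beta=\operatorname{tr}X$, so that $1\le\beta\le1+o(1)$. Define
$$
R=(\beta I+NX)^{-1}B^\star=\sum_{n\ge0}R_n,\qquad
R_n=\frac{(LI-NX)^nB^\star}{(\beta+L)^{n+1}}.
$$
Here $\|R_n\|\le(1-q)q^n$, and so $\|R\|\le1$. Each $X^iB^\star$ has multilinear rank at most $r$, because $X^i$ is a Kronecker product. Hence both $R_n$ and $\sum_{i\le n}R_i$ have multilinear rank at most $(n+1)r$. Applying a product projector does not increase this rank. We obtain
$$
\sigma_i(R_{(1)})\le q^{\lfloor(i-1)/r\rfloor},\qquad
\|R\|_*\le C,\qquad
\|\Pi R\|_*\le C(\log d)^{k/2}\|\Pi R\|+d^{-k}.\tag{8}
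$$
The first bound follows by truncating the series, and the second by applying (1) to each term. For the third, truncate at $n=\lceil C\log d\rceil$, and apply (1) to the projected partial sum and to each remaining term.

Put $R^+=R+(\tau/\beta)e_0$ and $\alpha_0=AR^+$. Then $\|R^+\|_*\le C$ and $\bar y=\beta AR^++NAXR^+$. Expand $X=\sum c_\Pi\Pi$, noting that $\sum c_\Pi m=\beta$. This gives
$$
K\alpha_0-\bar y=N\sum c_\Pi\big(D_\Pi AR^+-A\Pi R^+\big).
$$
By Lemma 6(c), (5) and (6), its norm is at most
$$
C\sqrt N\sum_{t=0}^ka^{k-t}d^{-t}\sqrt{d^t+d}\le C\sqrt N\big(a^k\sqrt d+d^{-k/2}\big)\le C\eta.
$$
Thus $\alpha_1=\alpha-\alpha_0$ satisfies $\|\alpha_1\|\le C\eta$. The tensor $F=Z-R$ is the component of $\Delta R^++A^\top\alpha_1$ in $H$. By the last line of Lemma 6,
$$
\|\Pi F\|^2\le C(m/N+\eta^2)\quad\text{for every product projector }\Pi.\tag{9}
$$

**Step 3: The gradient to precision $o(\vartheta)$.** We claim that, for $m\ge d$,
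$$
\Big|\|\Pi Z\|^2-\frac mN\|\alpha\|^2-\|\Pi R\|^2\Big|\le\frac12\|\Pi R\|^2+C\rho_m,
\qquad
\rho_m=\frac{\sqrt{md}}N+\eta\sqrt{\frac mN}+\eta^2.\tag{10}
$$
The first two terms on the left equal $\alpha^\top D_\Pi\alpha$. By Lemma 6(b),
$$
\alpha_0^\top D_\Pi\alpha_0=\|\Pi R\|^2+2\langle\Pi R,\Delta R^+\rangle+O(\sqrt{md}/N).
$$
If $m=d$, Cauchy–Schwarz bounds the inner product in absolute value by $C\sqrt{d/N}\,\|\Pi R\|$. If $m\ge d^2$, Lemma 6(a) and (8) bound it by
$$
C\sqrt{d/N}\,\big((\log d)^{k/2}\|\Pi R\|+d^{-k}\big).
$$
In the latter case $d(\log d)^k\le C\sqrt{md}$ and $d^{-k}\le\sqrt{d/N}$. So in both cases Young's inequality gives
$$
2|\langle\Pi R,\Delta R^+\rangle|\le\tfrac14\|\Pi R\|^2+C\sqrt{md}/N.
$$
For the terms involving $\alpha_1$, parts (c) and (d) of Lemma 6 and $\|\Pi R\|\le1$ give
$$
2|\alpha_1^\top D_\Pi\alpha_0|\le C\eta\big(\|A\Pi\|_{\rm op}\|\Pi R\|+\sqrt{m/N}\big)\le\tfrac14\|\Pi R\|^2+C\rho_m
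$$
and $|\alpha_1^\top D_\Pi\alpha_1|\le C\rho_m$. This proves (10).

Split $S=S_0+S_+$, where $S_0=\bigotimes_{j\ge2}Y_j$. For a unit vector $v$, every term in the expansion of $vv^\top\otimes S_+$ has an identity factor, so (10) applies to it. By (5) and (6), the additive errors sum to at most
$$
C\sum_{t=1}^{k-1}a^{k-1-t}d^{-t}\rho_{d^t}
\le C\vartheta\Big(\frac{d^{k/2}}N+\frac{\eta}{\sqrt{N\vartheta}}+(ad)^{k-2}\eta^2\Big)=o(\vartheta).
$$
Call this bound $\zeta$, and put $\gamma=\|\alpha\|^2\operatorname{tr}S_+/N\ge0$. We have shown that
$$
\tfrac12R_{(1)}S_+R_{(1)}^\top-\zeta I\ \preceq\ Z_{(1)}S_+Z_{(1)}^\top-\gamma I\ \preceq\ \tfrac32R_{(1)}S_+R_{(1)}^\top+\zeta I.\tag{11}
$$

**Step 4: The multiplier is at most $\gamma+o(\vartheta)$.** Put $\Xi=F_{(1)}S_0F_{(1)}^\top\succeq0$. By (9) with $m=d$, we have $\operatorname{tr}\Xi\le Ca^{k-1}\eta^2$. From (11) and $Z=R+F$,
$$
\Gamma\preceq(\gamma+\zeta)I+2R_{(1)}SR_{(1)}^\top+2\Xi.
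$$

Suppose that $\mu>\gamma+\zeta+d^{-k}$. Then $\mu>0$, so $\operatorname{tr}Y_1=a$. The range of $Y_1$ is invariant under $X_1$, and $\Lambda$ vanishes on it. As quadratic forms on this range, (7) therefore gives
$$
\varepsilon^2X_1^{k-1}\preceq2R_{(1)}SR_{(1)}^\top+2\Xi.
$$
Let $x_1\ge x_2\ge\cdots$ be the eigenvalues of $X_1$ on this range. Interlacing and Weyl's inequality give
$$
\varepsilon^2x_{2i-1}^{k-1}\le2b^{k-1}\sigma_i(R_{(1)})^2+2\lambda_i(\Xi).
$$
Consider which term on the right is larger, and use $x^{k-1}\ge x\,d^{2-k}$ for $x\ge1/d$. This gives
$$
x_{2i-1}\le b\big(2\sigma_i(R_{(1)})/\varepsilon\big)^{2/(k-1)}+4\varepsilon^{-2}d^{k-2}\lambda_i(\Xi).
$$
Sum over $i$. By (8), the choice of $h$, and (5),
$$
a=\operatorname{tr}Y_1\le2\sum_ix_{2i-1}\le\frac a2+Ca\,(ad)^{k-2}\eta^2=\frac a2+o(a).
$$
This is a contradiction, so $\mu\le\gamma+\zeta+d^{-k}$.

Insert this bound into (7) and use the lower bound in (11). The terms $\gamma I$ cancel. The remaining $o(\vartheta)$ errors are absorbed because $X_1^{k-1}\succeq\vartheta I$. The result is
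$$
Z_{(1)}S_0Z_{(1)}^\top+R_{(1)}S_+R_{(1)}^\top\preceq4\varepsilon^2X_1^{k-1},\tag{12}
$$
and likewise in every mode.

**Step 5: The residual has small spectral norm.** By (9), there is $\eta'=C\eta$ such that $\|F_{(j)}p\|\le\eta'$ for every $j$ and every tensor product $p$ of $k-1$ vectors of norm at most one. For a unit vector $v$, define
$$
\varphi_j(v)=\langle v,X_j^{-1}v\rangle^{-1}\in[1/d,\,b].
$$
This is the largest $c$ for which $X_j\succeq c\,vv^\top$. Choose unit vectors $\xi_1,\dots,\xi_k$, with product $\xi$, that maximize
$$
\Psi=\langle R,\xi\rangle+3\eta'\sum_j\log_2\varphi_j(\xi_j).
$$
We claim that $\langle R,\xi\rangle<2^{(k+1)/2}\varepsilon+\eta'$. Suppose otherwise. Relabel the modes so that $\varphi=\varphi_1(\xi_1)$ is the smallest of the $\varphi_j(\xi_j)$. Put
$$
\xi'=\bigotimes_{j\ge2}\xi_j,\qquad w=S^{-1}\xi',\qquad z=Z_{(1)}S_0w+R_{(1)}S_+w.
$$
Then $z=R_{(1)}\xi'+F_{(1)}S_0w$. Each factor of $S_0w=\bigotimes_{j\ge2}Y_jX_j^{-1}\xi_j$ has norm at most one. Hence
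$$
\|z-R_{(1)}\xi'\|\le\eta',\qquad\|z\|\ge\langle R,\xi\rangle-\eta'\ge2^{(k+1)/2}\varepsilon.
$$

For every $v$, Cauchy–Schwarz and (12) give
$$
\langle v,z\rangle^2\le4\varepsilon^2\langle v,X_1^{k-1}v\rangle\,\langle w,Sw\rangle.
$$
Moreover $\langle w,Sw\rangle=\prod_{j\ge2}\varphi_j(\xi_j)^{-1}\le\varphi^{1-k}$. With $\hat z=z/\|z\|$, we obtain
$$
(2\varphi)^{k-1}\hat z\hat z^\top\preceq X_1^{k-1}.
$$
The function $x\mapsto x^{1/(k-1)}$ is operator monotone by the Löwner–Heinz theorem, so $\varphi_1(\hat z)\ge2\varphi$. On the other hand,
$$
\langle R,\hat z\otimes\xi'\rangle\ge\|z\|-\eta'\ge\langle R,\xi\rangle-2\eta'.
$$
Replacing $\xi_1$ by $\hat z$ thus increases $\Psi$ by at least $\eta'$. This contradiction proves the claim.

Comparing any other atom with the maximizer gives
$$
\|R\|_{\rm sp}\le2^{(k+1)/2}\varepsilon+\eta'+3k\eta'\log_2(bd)=2^{(k+1)/2}\varepsilon+o(1).
$$
The last equality uses $1\le bd\le ad$ and $ad\,\eta^2\to0$, which follows from (5).

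**Step 6: Risk and learned features.** Since $\beta\ge1$, the definition of $R$ and (1) give
$$
\|R\|^2\le\langle R,B^\star\rangle\le r^{k/2}\|R\|_{\rm sp}\le\delta/\sqrt2+o(1).\tag{13}
$$
Also $\widehat B-B^\star=-\beta R+NXF$. To bound the last term, write $X_j^2=I/d^2+(2Y_j/d+Y_j^2)$. The matrix in parentheses is positive semidefinite with trace at most $3a^2$. Expanding $X^2$ into product projectors and applying (9) and (5) gives
$$
\|NXF\|^2\le CN^2\sum_{t=0}^ka^{2(k-t)}d^{-2t}\Big(\frac{d^t}N+\eta^2\Big)
\le\frac{CN}{d^k}+CN^2a^{2k}\eta^2\le C\eta^2=o(1).
$$
With (13) and $\beta\to1$, this proves part 1.

For part 2, recall that $B^\star=(\beta I+NX)R$. Its component in the stated eigenspaces has squared norm at most $(\beta+1)^2\|R\|^2$, which is eventually at most $5\delta$.

**Step 7: Gradient descent.** On $\mathcal X$ we have $K\succeq I/2$ and $\operatorname{tr}X_j\le2$. Also $\|\bar y\|^2\le3$, and the restriction of $A$ to $H$ has squared operator norm at most $Cd^k/N$. Hence $0\le J\le C$. Differentiating twice shows that $\nabla J$ is $\kappa$-Lipschitz on $\mathcal X$ for some $\kappa=d^{O(k)}$.

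Let $\mathbf X^+$ be the projected gradient step of size $1/\kappa$ from $\mathbf X=(X_j)_j$. The optimality condition for the projection says that $\mathbf X^+$ satisfies the stationarity inequality with
$$
E=\kappa(\mathbf X-\mathbf X^+)+\nabla J(\mathbf X^+)-\nabla J(\mathbf X).
$$
Thus $\|E\|_F\le2\kappa\|\mathbf X^+-\mathbf X\|_F$. The same step decreases $J$ by at least $\frac\kappa2\|\mathbf X^+-\mathbf X\|_F^2\ge\|E\|_F^2/(8\kappa)$. Since $0\le J\le C$, one of the first $O(\kappa d^{2k})$ iterates has $\|E\|_F\le d^{-k}$ and is stationary. This proves part 3. ∎
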